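# A CONVERSE TO SELF-CONSISTENCY FOR BI-CROSS-VALIDATION OF THE SVD

Claude

*Autonomous unpublished manuscript*

Bi-cross-validation (BCV) of the truncated SVD is self-consistent: when a matrix and its retained submatrix both have rank $k$, the held out block is predicted exactly. This article studies the converse. If a rank $k$ model fits every retained submatrix and predicts every held out block, must it fit the whole matrix? When those errors are exactly zero, it must. When they are only small, the answer depends on the number of folds. With at most five row folds and five column folds, the training error is at most an absolute constant times the sum of the held out and held in errors, for every matrix, partition and rank. With six or more folds in either direction no such bound holds, even at a fixed, sufficiently large, rank. With two folds in one direction and at most five in the other, the held out error alone suffices. In particular, the $(2\times2)$-fold BCV error is always at least $2-\sqrt3$ times the training error. For Gabriel's leave-one-out method the same ratio can be $O(k^{-1/2})$.

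**1. Introduction.** Suppose that the rows of $X\in\mathbb R^{m\times n}$ are split into $h\ge2$ nonempty folds and its columns into $\ell\ge2$ nonempty folds. Moving row fold $i$ and column fold $j$ to the front gives

$$X=\begin{pmatrix}A_{ij}&B_{ij}\\ C_{ij}&D_{ij}\end{pmatrix}.$$

Let $\widehat D_{ij}$ be the SVD of $D_{ij}$ truncated to $k$ terms, and put

$$E_{ij}=A_{ij}-B_{ij}\widehat D_{ij}^{+}C_{ij},\qquad T_{ij}=D_{ij}-\widehat D_{ij}.$$

Owen and Perry (2009), extending the $1\times1$ holdouts of Gabriel (2002), choose $k$ to minimize the first of the three quantities

$$\mathrm{BCV}(k)=\sum_{i,j}\|E_{ij}\|_F^2,\qquad \mathrm{HI}(k)=\sum_{i,j}\|T_{ij}\|_F^2,\qquad \mathrm{RSS}(k)=\|X-\widehat X\|_F^2 .$$

We call these the held out, held in and training errors. The held in error is a byproduct of computing $\mathrm{BCV}(k)$.

Their justification for the method is a self-consistency lemma: if $X$ and $D_{ij}$ both have rank $k$, then $E_{ij}=0$. A data analyst reasons in the opposite direction. On finding that the retained blocks have nearly rank $k$ and that the held out blocks are well predicted, one concludes that $X$ has nearly rank $k$. For ordinary cross-validation of a least squares fit, such reasoning is safe, because the cross-validated error is never below the training error. The proof of that fact needs the held out and retained data to be complementary. In BCV they are not. The blocks $B_{ij}$ and $C_{ij}$ belong to neither.

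Our main goal is to find out when the reverse reasoning is valid. We show that $\mathrm{BCV}(k)=\mathrm{HI}(k)=0$ always forces $\operatorname{rank}X\le k$. We then show that a stable version,

$$\mathrm{RSS}(k)\le K\{\mathrm{BCV}(k)+\mathrm{HI}(k)\}\quad\text{for all $X$, all partitions and all $k$},\tag{1.1}$$

holds with a finite $K$ **if and only if $h\le5$ and $\ell\le5$**. The positive half needs no noise model, incoherence or spectral gap, and $K$ does not depend on $m$, $n$ or $k$.

Our second goal is to compare $\mathrm{BCV}(k)$ by itself with the training error. When $h=2$, the inequality $\mathrm{RSS}(k)\le K\,\mathrm{BCV}(k)$ holds universally if and only if $\ell\le5$. For $(2\times2)$-fold BCV, one of the two designs that Owen and Perry recommend, we may take $K=2+\sqrt3$, but not $K=1$. We do not settle whether $\mathrm{HI}(k)$ can be dropped when $h$ and $\ell$ are both between 3 and 5.

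The article is arranged as follows. Section 2 collects notation and elementary facts. Section 3 shows how a held out entry can leak into the retained block. Section 4 treats $(2\times2)$-fold BCV. Section 5 proves the exact converse, and (1.1) for up to five folds. Section 6 constructs counterexamples for six or more. Section 7 gives a variant of BCV whose error is never below the training error, and Section 8 summarizes.

1.1. *Related work.* The theory of BCV has mostly started from a low rank signal plus random noise. Owen and Perry (2009) compare expected errors at ranks 0 and 1. Perry (2009) finds the limiting expected BCV error in a spiked model and derives an optimal holdout size. Owen and Wang (2016) adapt the method to heteroscedastic factor models. Hardy (2026) uses block holdouts as a test of unidimensionality, appealing to self-consistency.

Predictors of the form $B\widehat D^+C$ also arise in pseudoskeleton approximation [Goreinov, Tyrtyshnikov and Zamarashkin (1997)] and structured matrix completion [Cai, Cai and Zhang (2016)]. There one assumes that $X$ is close to low rank and bounds the prediction error. Lazzarino, Pearce and Pritchard (2026) leave out a row and a column of a random sketch in order to estimate the error of an untruncated generalized Nyström approximation.

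The closest result that we know in the converse direction is the rank formula of Guttman (1946), $\operatorname{rank}X=\operatorname{rank}D+\operatorname{rank}(A-BD^{-1}C)$. It requires an invertible $D$. When $D$ is larger than $k\times k$, one holdout cannot suffice, because $B\widehat D^+C$ ignores the parts of $B$ and $C$ orthogonal to the leading singular vectors of $D$. We know of no earlier deterministic lower bound on $\mathrm{BCV}(k)$ by a multiple of $\mathrm{RSS}(k)$.

**2. Background.** Vectors are rows unless we say otherwise, $|x|$ is the Euclidean norm, and a prime denotes transposition. A subscript $j$ on a vector or matrix selects the columns in fold $j$, and $-j$ selects the others. A hat denotes truncation of the SVD to $k$ terms. If singular values tie, any truncation may be used, in both our inequalities and our examples.

By Eckart and Young (1936), $\mathrm{RSS}(k)\le\|X-M\|_F^2$ whenever $\operatorname{rank}M\le k$. With $T=D-\widehat D$ we have $\widehat D^+T=0$ and $T\widehat D^+=0$, and every nonzero singular value of $\widehat D$ is at least $\|T\|_2$. Put $U_\perp=I-\widehat D\widehat D^+$ and $V_\perp=I-\widehat D^+\widehat D$. For any one holdout,

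$$X=M+\begin{pmatrix}E&0\\0&0\end{pmatrix}+\begin{pmatrix}0&BV_\perp\\0&T\end{pmatrix}+\begin{pmatrix}0&0\\U_\perp C&0\end{pmatrix},\quad\text{where } M=\begin{pmatrix}B\\D\end{pmatrix}\widehat D^+\begin{pmatrix}C&D\end{pmatrix}.\tag{2.1}$$

The matrix $M$ has rank at most $k$.

The following fact about ordinary cross-validation is well known. See, for example, Kearns and Ron (1999) for the leave-one-out case.

LEMMA 1. *Let $\widehat\beta$ minimize $\sum_rf_r(\beta)$ and let $\widehat\beta_i$ minimize $\sum_{r\ne i}f_r(\beta)$. Then $f_i(\widehat\beta_i)\ge f_i(\widehat\beta)$.*

PROOF. Add the inequalities $\sum_rf_r(\widehat\beta_i)\ge\sum_rf_r(\widehat\beta)$ and $\sum_{r\ne i}f_r(\widehat\beta)\ge\sum_{r\ne i}f_r(\widehat\beta_i)$. □

**3. Leakage.** Suppose that a data set has a fixed total. If we hold out a large value, then the remaining values have a small sum, and a prediction based on them moves the wrong way. Now suppose that a matrix has constant row sums and constant column sums. Deleting a row and a column subtracts their common entry twice, so

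$$\text{sum of the entries of }D=\text{constant}+A.$$

The sign has reversed. A large held out entry makes the retained block look stronger, and truncation can act on that information.

PROPOSITION 1. *For each $k\ge9$ there is a matrix for which $1\times1$ holdouts give*

$$\mathrm{BCV}(k)\le\frac{26}{\lfloor\sqrt k\rfloor-1}\,\mathrm{RSS}(k),\qquad \mathrm{RSS}(k)>0.$$

PROOF. Let $q=\lfloor\sqrt k\rfloor$, and let $Y$ be $q\times q$ with zeros on the diagonal and ones elsewhere. Its singular values are $q-1,1,\dots,1$, so the second singular value of any submatrix is at most 1.

Holding out a diagonal entry of $Y$ leaves a block with largest singular value $q-2$. Holding out an off-diagonal entry leaves, after reordering, a symmetric block whose entries are ones except for zeros in the last $q-2$ diagonal positions. Then $B=C'=(0,1,\dots,1)$. The Perron root $\mu$ of this block lies in $(q-2,q-1)$, and its Perron vector is $(1+1/\mu,1,\dots,1)$. The one-term prediction of the held out 1 is therefore

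$$\frac{(q-2)^2}{\mu\{q-2+(1+1/\mu)^2\}}\in\Bigl[\frac{(q-2)^2}{(q-1)(q+2)},\,1\Bigr]\subset\Bigl[1-\frac5q,\,1\Bigr].$$

Choose $\theta\in(q-2,\mu)$. Let $X$ be block diagonal with $k$ copies of $Y$ and one $1\times1$ block $\theta$. Then $\mathrm{RSS}(k)=\theta^2+k(q-1)$.

A copy that loses only a row, or only a column, keeps a singular value of at least $\mu$. So every truncation retains one term from each copy, with one exception. When a diagonal entry of a copy is held out, the block $\theta$ displaces that copy, and the entry is correctly predicted to be 0. Entries outside the diagonal blocks are also correctly predicted to be 0. The entry $\theta$ is missed entirely. Hence $\mathrm{BCV}(k)\le\theta^2+kq(q-1)(5/q)^2\le26k$. □

There is no choice of folds in this example, so random assignment of folds does not remove it.

**4. Two folds each way.** With $h=\ell=2$, the four blocks of $X$ take turns being held out. The residuals are

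$$E_A=A-B\widehat D^+C,\quad E_B=B-A\widehat C^+D,\quad E_C=C-D\widehat B^+A,\quad E_D=D-C\widehat A^+B.$$

THEOREM 1. *For $(2\times2)$-fold BCV, every $X$, every partition and every $k$,*

$$\mathrm{BCV}(k)\ge(2-\sqrt3)\,\mathrm{RSS}(k).$$

*The constant $2-\sqrt3\doteq0.27$ cannot be replaced by one larger than $3-\sqrt5\doteq0.76$.*

PROOF. Label the blocks so that $D$ has the smallest $(k+1)$st singular value, and let $T=D-\widehat D$. Then $\widehat B^+$, $\widehat C^+$ and $\widehat D^+$ all have spectral norm at most $1/\|T\|_2$, a bound that is not needed if $T=0$. Let $R=C\widehat C^+$ and $S=\widehat B^+B$, which are orthogonal projections. We approximate $X$ by

$$\widetilde M=\begin{pmatrix}B\\D+TS\end{pmatrix}\widehat D^+\begin{pmatrix}C&D+RT\end{pmatrix},$$

which has rank at most $k$. Using $BV_\perp=E_BV_\perp+A\widehat C^+T$ and $U_\perp C=U_\perp E_C+T\widehat B^+A$, we get

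$$X-\widetilde M=\begin{pmatrix}E_A&E_BV_\perp+E_A\widehat C^+T\\U_\perp E_C+T\widehat B^+E_A&\Delta\end{pmatrix},$$

where

$$\Delta=(T-TS\widehat D^+RT)-(I-U_\perp)RT-TS(I-V_\perp).$$

The three terms of $\Delta$ are mutually orthogonal. Because $\|R-I/2\|_2=1/2$, we have $\|(I-U_\perp)RU_\perp\|_2\le1/2$, and likewise $\|V_\perp S(I-V_\perp)\|_2\le1/2$. The three terms therefore have Frobenius norms at most $5/4$, $1/2$ and $1/2$ times $\|T\|_F$. Also $\|T\|_F\le\|E_D\|_F$, since $C\widehat A^+B$ has rank at most $k$.

Write $a,b,c,d$ for the Frobenius norms of the four residuals. Then

$$\mathrm{RSS}(k)\le a^2+(a+b)^2+(a+c)^2+\tfrac{33}{16}d^2 .$$

The largest eigenvalue of this quadratic form is $2+\sqrt3$.

For the second claim let $k=1$ and $\varphi=(1+\sqrt5)/2$, and take

$$A=\operatorname{diag}(1,\varphi),\quad B=\operatorname{diag}(\varphi,1),\quad C=\delta\operatorname{diag}(1+\delta,1),\quad D=\delta\operatorname{diag}(1,1+\delta).$$

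As $\delta\downarrow0$ we find $E_A\to\operatorname{diag}(1,\varphi-1)$, $E_B\to\operatorname{diag}(\varphi-1,1)$ and $E_C,E_D\to0$. Thus $\mathrm{BCV}(1)\to2(1+\varphi^{-2})$ while $\mathrm{RSS}(1)\to1+\varphi^2$. The ratio tends to $2\varphi^{-2}=3-\sqrt5$. □

**5. Up to five folds.** We keep the idea of working from the holdout whose truncation discards the least. The explicit corrections $RT$ and $TS$ are replaced by two projections, one for rows and one for columns.

5.1. *One row fold at a time.* Owen and Perry observe that BCV, with the folds in one direction fixed, is cross-validation of principal components regression. Let $Z$ be the matrix of retained rows, with $\ell$ column folds. Put

$$D_j=Z_{-j},\qquad T_j=D_j-\widehat D_j,\qquad \Pi_j=\widehat D_j\widehat D_j^+,\qquad N_j=I-\Pi_j .$$

The residuals of a held out row $x$ form the vector $xL$, where the linear map $L$ is given by

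$$(xL)_j=x_j-x_{-j}\widehat D_j^+Z_j .$$

For a combination $aZ$ of retained rows, $(aZL)_j=aN_jZ_j$.

Label the folds so that $\theta=\|T_1\|_2$ is the smallest of the $\|T_j\|_2$. Let

$$\mathcal W=\{w\in\mathbb R^n\mid w_1=0,\ w_{-1}\widehat D_1^+=0\}.$$

These are the rows that go unnoticed when column fold 1 is held out. We need to show that the other holdouts notice them. To allow for combinations of retained rows, define

$$\nu(a)^2=\sum_{i,j,r=1}^{\ell}|aN_iN_jT_r|^2 .$$

Since $N_jT_j=T_j$, we have

$$|aT_j|\le\nu(a),\qquad|aN_iT_j|\le\nu(a),\qquad|aN_i\Pi_jT_1|\le2\nu(a).\tag{5.1}$$

LEMMA 2. *Suppose that $\ell\le5$ or that $\theta=0$. There is a constant $K_0$, depending only on $\ell$, such that whenever $w=v+x+aZ$ belongs to $\mathcal W$,*

$$|w|\le K_0\{|vL|+|x|+\nu(a)\}.$$

PROOF. Take $|w|=1$ and let $\varepsilon=|vL|+|x|+\nu(a)$. We must bound $\varepsilon$ away from zero, so we may assume that it is small. Implied constants depend only on $\ell$. If $\theta>0$, we replace $Z$ by $Z/\theta$ and $a$ by $\theta a$. This changes nothing in the statement and makes $\theta=1$.

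Let $y=wZ'=w_{-1}T_1'$, so that $|y|\le\theta$. Put $u=w-x=v+aZ$, and for $j\ge2$ define

$$g_j=u_{-j}\widehat D_j^+,\qquad p_j=g_jD_j,\qquad b_j=g_j+aN_j .$$

Here $p_j$ is the orthogonal projection of $u_{-j}$ on the row space of $\widehat D_j$, so $|p_j|\le2$. From $(uL)_j=(vL)_j+aN_jZ_j$ we obtain

$$b_jZ_j=u_j-(vL)_j,\qquad b_jD_j=p_j+aT_j .\tag{5.2}$$

It follows that

$$\langle b_j,y\rangle=\langle b_jZ,w\rangle=|w_j|^2+|p_j|^2+O(\varepsilon).$$

By (5.1), $\langle b_j-g_j,y\rangle=\langle aN_jT_1,w_{-1}\rangle=O(\varepsilon)$. Summing over $j\ge2$ and using $w_1=0$ gives

$$1+\sum_{j\ge2}|p_j|^2=\sum_{j\ge2}\langle g_j,y\rangle+O(\varepsilon).\tag{5.3}$$

If $\theta=0$, then $y=0$, and (5.3) bounds $\varepsilon$ below.

Now let $\theta=1$. Every $g$ with $g=g\Pi_j$ satisfies

$$|gD_j|\ge\|T_j\|_2\,|g|\ge|g|.\tag{5.4}$$

Completing the square in (5.3) yields

$$\sum_{j\ge2}\Bigl\{\bigl(|p_j|^2-|g_j|^2\bigr)+\Bigl|g_j-\frac y2\Bigr|^2+\frac{1-|y|^2}4\Bigr\}=\frac{\ell-5}4+O(\varepsilon).\tag{5.5}$$

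All three terms inside the braces are nonnegative. This proves the lemma for $\ell\le4$.

For $\ell=5$, each of those terms is $O(\varepsilon)$. With $\delta=\sqrt\varepsilon$,

$$|y|^2=1+O(\delta),\qquad g_j=y/2+O(\delta),\qquad|p_j|^2-|g_j|^2=O(\delta^2).\tag{5.6}$$

In particular $|g_j|\ge1/4$ for small $\varepsilon$, and then $\|T_j\|_2\le8$ by (5.4). Let $b=b_2$. By (5.2), $|bZ|=O(1)$, and we also have $\langle b,y\rangle=1/2+O(\delta)$. We claim that

$$\langle bD_j,w_{-j}\rangle=\tfrac14+O(\delta),\qquad j=2,\dots,5.\tag{5.7}$$

To see this, write $bD_j=cD_j+bT_j$ with $c=b\Pi_j$. Since $g_jT_j=0$,

$$bT_j=(g_2-g_j)T_j+aN_2T_j=O(\delta).$$

Next, $|c|\le|cD_j|\le|bD_j|=O(1)$. The vector $cD_j$ lies in the row space of $\widehat D_j$, so

$$\langle cD_j,w_{-j}\rangle=\langle cD_j,g_jD_j\rangle+O(\varepsilon).$$

By (5.4), the bilinear form $\langle fD_j,gD_j\rangle-\langle f,g\rangle$ is positive semidefinite on the range of $\Pi_j$. It is $O(1)$ at $(c,c)$ and $O(\delta^2)$ at $(g_j,g_j)$. The Cauchy–Schwarz inequality then gives

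$$\langle cD_j,g_jD_j\rangle=\langle c,g_j\rangle+O(\delta)=\tfrac12\langle c,y\rangle+O(\delta).$$

Finally, $g_2\Pi_j=g_j+(g_2-g_j)\Pi_j=y/2+O(\delta)$. Therefore

$$\langle c,y\rangle=\langle g_2\Pi_j,y\rangle+\langle aN_2\Pi_jT_1,w_{-1}\rangle=\tfrac12+O(\delta),$$

which establishes (5.7).

By (5.7), the sum of $\langle bD_j,w_{-j}\rangle$ over $j=2,\dots,5$ is $1+O(\delta)$. But $w_1=0$, and each other fold appears in exactly three of these four terms. The same sum thus equals $3\langle bZ,w\rangle=3/2+O(\delta)$. Hence $\delta$ is bounded below. □

LEMMA 3. *Under the conditions of Lemma 2, there is a linear projection $z\mapsto zP$ of $\mathbb R^n$ onto $\mathcal W$ such that*

$$|zP|\le K_1|z|,\qquad|zP|\le K_1|zL|,\qquad\|ZP\|_F^2\le K_1^2\sum_j\|T_j\|_F^2,$$

*where $K_1$ depends only on $\ell$.*

PROOF. Define

$$\psi(z)=\min\{|vL|^2+|x|^2+\nu(a)^2\mid z=v+x+aZ\}.$$

This is a positive semidefinite quadratic form. By Lemma 2, $|w|^2\le3K_0^2\psi(w)$ on $\mathcal W$, so $\psi$ is definite there. Let $P$ be the $\psi$-orthogonal projection onto $\mathcal W$. Then

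$$|zP|^2\le3K_0^2\psi(zP)\le3K_0^2\psi(z).$$

Now use $\psi(z)\le|z|^2$, $\psi(z)\le|zL|^2$ and $\psi(aZ)\le\nu(a)^2$. The sum of $\nu(a)^2$ over the coordinate vectors $a$ is at most $\ell^2\sum_j\|T_j\|_F^2$. □

5.2. *Rows and columns together.*

THEOREM 2 (Converse to self-consistency).

(a) *For any $h,\ell\ge2$, if $\mathrm{BCV}(k)=\mathrm{HI}(k)=0$, then $X$ has rank at most $k$.*

(b) *There is an absolute constant $K$ such that, if $h,\ell\le5$, then $\mathrm{RSS}(k)\le K\{\mathrm{BCV}(k)+\mathrm{HI}(k)\}$ for every $X$, every partition and every $k$.*

(c) *If $h,\ell\le5$ and $\min(h,\ell)=2$, then (b) holds without the term $\mathrm{HI}(k)$, for a larger absolute constant.*

PROOF. Label the folds so that $\|T_{11}\|_2$ is the smallest of all the $\|T_{ij}\|_2$, and put $\tau^2=\mathrm{BCV}(k)+\mathrm{HI}(k)$. In both (a) and (b), Lemma 3 applies to $Z=(C_{11}\ D_{11})$. The first row fold satisfies

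$$(A_{11}\ B_{11})L=(E_{11}\ \cdots\ E_{1\ell}).$$

The resulting projection therefore has $\|P\|_2\le K_1$ and $\|XP\|_F\le K_1\tau$.

Applying the same argument to $X'$ gives a projection $Q$, acting on columns, with $\|Q\|_2\le K_1$ and $\|QX\|_F\le K_1\tau$. Here $K_1$ is the larger of the constants for $h$ and $\ell$.

Consider (2.1) for holdout $(1,1)$. The rows of its third term lie in $\mathcal W$, so multiplying on the right by $I-P$ removes that term. In the same way, multiplying on the left by $I-Q$ removes the fourth. Hence

$$X-(I-Q)M(I-P)=XP+QX(I-P)+(I-Q)\begin{pmatrix}E_{11}&0\\0&0\end{pmatrix}(I-P).$$

The matrix $(I-Q)M(I-P)$ has rank at most $k$, and so

$$\mathrm{RSS}(k)^{1/2}\le\{K_1+K_1(1+K_1)+(1+K_1)^2\}\,\tau .$$

This proves (a) and (b).

For (c), transpose if necessary to make $h=2$. Let $X^\circ$ be either row fold and let $Z$ be the other. Label the column folds as in Section 5.1 for this $Z$, and let $B$, $D$ and $E$ refer to holding out $X^\circ$ and column fold 1. The top row of (2.1) gives

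$$X^\circ-B\widehat D^+Z(I-P)=X^\circ P+(E\ \ 0)(I-P).$$

Thus each row fold is within $(1+2K_1)\mathrm{BCV}(k)^{1/2}$ of a matrix of rank at most $k$. Every $D_{ij}$ is a submatrix of one row fold. It follows that $\mathrm{HI}(k)\le10(1+2K_1)^2\,\mathrm{BCV}(k)$, and (b) completes the proof. □

**6. Six or more folds.** At $\ell=6$ the right side of (5.5) becomes positive. We now show that Theorem 2(b) itself fails there. The construction starts from a row that five holdouts predict correctly using one singular vector each, and that the sixth predicts correctly using none.

It is convenient to truncate at a level for now. We write $[M]$ for the part of the SVD of $M$ with singular values above $\theta$. In this section $\theta$ is a number that we choose.

6.1. *A small example.* Let $\lambda>1$, and choose $\theta\in(1,\sqrt\lambda)$. Let $\mathbf 1\in\mathbb R^5$ be a row of ones, and let $Y_1$ be the positive definite square root of $(1+\lambda)I_5-\mathbf 1'\mathbf 1/3$. Put

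$$Y=(Y_1\ \ I_5)\in\mathbb R^{5\times10},\qquad x=(0\ \ \mathbf 1).$$

The first five columns form fold 1. The columns of $I_5$, denoted by $f_2',\dots,f_6'$, form folds 2 through 6.

When fold 1 is held out, $[Y_{-1}]=[I_5]=0$, and $x_1=0$ is predicted correctly. For $j\ge2$,

$$Y_{-j}Y_{-j}'=(2+\lambda)I_5-\tfrac13\mathbf 1'\mathbf 1-f_j'f_j$$

has the eigenvector $\mathbf 1+f_j$, with eigenvalue $\lambda$. Define

$$g_j=\frac{\mathbf 1+f_j}{2\lambda},\qquad p_j=g_jY_{-j},\qquad r_j=x_{-j}-p_j .$$

Since $x_{-j}Y_{-j}'=\mathbf 1-f_j$, we have

$$p_jY_{-j}'=\tfrac12(\mathbf 1+f_j),\qquad r_jY_{-j}'=\tfrac12(\mathbf 1-3f_j).$$

These two vectors are orthogonal, and each has squared norm 2. It follows that $\langle p_j,r_j\rangle=0$, $|p_j|^2=2/\lambda$ and $|r_j|^2=4-2/\lambda$.

Let $O_j$ be the orthogonal projection on the span of $p_j$ and $r_j$. The nonzero singular values of $Y_{-j}O_j$ are $\sqrt\lambda>\theta$ and $\{2/(4-2/\lambda)\}^{1/2}<1$. Therefore

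$$x_{-j}[Y_{-j}O_j]^+=g_j,\qquad g_jY_j=1/\lambda .\tag{6.1}$$

As $\lambda\downarrow1$, this prediction tends to the correct value $x_j=1$. The difficulty is that BCV would use $Y_{-j}$ and not $Y_{-j}O_j$. We have to hide the other directions, in a different way for each fold.

6.2. *Hiding directions.* Heavily weighted rows act as constraints, as in the weighting method for constrained least squares [Golub and Van Loan (1996)]. We need a version of this fact for truncated fits.

LEMMA 4. *Let $Z=\binom{sH}{Y}$, where $H_{-j}$ has full row rank $p$. Put $\Pi=I-H_{-j}^+H_{-j}$ and $\widetilde Y=Y_{-j}\Pi$. Suppose that $\widetilde Y$ has $d$ singular values above $\theta>0$ and none equal to $\theta$. Then for large $s$, the matrix $Z_{-j}$ has $p+d$ singular values above $\theta$ and none equal to $\theta$. For every $u$, as $s\to\infty$,*

$$u[Z_{-j}]^+Z_j\to\gamma Y_j+(u-\gamma Y_{-j})H_{-j}^+H_j,\qquad\text{where }\gamma=u[\widetilde Y]^+.\tag{6.2}$$

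PROOF. Let $D=Z_{-j}$. Block inversion shows that

$$(I+D'D)^{-1}\to\Pi(I+\widetilde Y'\widetilde Y)^{-1}\Pi,$$

which gives the count of singular values. Both $[D]^+[D]$ and $([D]'[D])^+$ are spectral functions of $(I+D'D)^{-1}$. The two functions are continuous on $[0,1]$ except at $1/(1+\theta^2)$, which is not an eigenvalue of the limit. Hence

$$[D]^+[D]\to I-\Pi+[\widetilde Y]^+[\widetilde Y],\qquad([D]'[D])^+\to([\widetilde Y]'[\widetilde Y])^+ .$$

Write $u[D]^+=(\xi_s/s\ \ \gamma_s)$. Then $\gamma_s=u([D]'[D])^+Y_{-j}'\to\gamma$. Also

$$\xi_sH_{-j}+\gamma_sY_{-j}=u[D]^+[D].$$

Multiplying by $H_{-j}^+$ and using $\Pi H_{-j}^+=0$ gives $\xi_s\to(u-\gamma Y_{-j})H_{-j}^+$. The prediction is $\xi_sH_j+\gamma_sY_j$. □

LEMMA 5. *For each $\varepsilon>0$ there are $\theta>0$, matrices $Z\in\mathbb R^{25\times30}$ and $V\in\mathbb R^{21\times30}$, and a partition of their columns into six folds, with these properties.*

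(i) *No $Z_{-j}$ has $\theta$ as a singular value. The number of singular values above $\theta$ is 20 for $j=1$ and 21 for $j\ge2$.*

(ii) *$\|V_j-V_{-j}[Z_{-j}]^+Z_j\|_F\le\varepsilon$ for every $j$.*

(iii) *$\|VV'-I\|_2\le\varepsilon$, and for each $j\ge2$ some row $v$ of $V$ has $|v_{-j}|\le\varepsilon$.*

PROOF. Take $Y$, $x$ and $\theta$ from Section 6.1, with $1-1/\lambda<\varepsilon/2$. For $j\ge2$, the rows of $Y_{-j}$ together with $x_{-j}$ span a space $\mathcal R_j$. Its dimension is 6, because $Y_1$ is invertible, $x_1=0$ and $x_{-j}\ne0$.

Let $S^{(j)}\in\mathbb R^{4\times10}$ vanish in fold $j$ and have as its rows an orthonormal basis for the orthogonal complement of $p_j$ and $r_j$ in $\mathcal R_j$. Stack these five matrices to form $S\in\mathbb R^{20\times10}$, and put

$$H=(S\ \ tI_{20}).$$

Assign to fold $j$ the four new columns in which the rows of $S^{(j)}$ have their entries $t$. Pad $Y$ and $x$ with zeros in the new columns. Our matrices are

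$$Z=\begin{pmatrix}sH\\Y\end{pmatrix},\qquad V=\begin{pmatrix}x/\sqrt5\\H/t\end{pmatrix}.$$

Property (iii) holds for large $t$.

Fix $j\ge2$ and list the rows of $S^{(j)}$ first. The matrix $H_{-j}H_{-j}'$ has diagonal blocks $I_4$ and $t^2I_{16}+O(1)$, and its off-diagonal blocks are bounded. Thus $H_{-j}$ has full row rank for large $t$, and

$$(H_{-j}H_{-j}')^{-1}=\operatorname{diag}(I_4,0)+O(t^{-2}).\tag{6.3}$$

Vectors $u,\tilde u\in\mathcal R_j$ vanish in the new columns, so (6.3) gives $u\Pi\tilde u'=uO_j\tilde u'+O(t^{-2})$. Consequently

$$\widetilde Y\widetilde Y'=Y_{-j}O_jY_{-j}'+O(t^{-2}),\qquad x_{-j}\widetilde Y'=x_{-j}O_jY_{-j}'+O(t^{-2}).$$

For large $t$ we then have $d=1$ in Lemma 4. The eigenvalue $\lambda$ is simple, so (6.1) gives

$$\gamma=x_{-j}\widetilde Y'([\widetilde Y][\widetilde Y]')^+=g_j+O(t^{-2}).$$

Hence $x_{-j}-\gamma Y_{-j}=r_j+O(t^{-2})$. Because $r_j$ is orthogonal to the rows of $S^{(j)}$, (6.3) implies that $r_jH_{-j}^+=O(t^{-2})$. Also $H_{-j}^+=O(1)$ and $H_j=O(t)$. The limit (6.2) for $u=x_{-j}$ is therefore $g_jY_j+O(t^{-1})$. It differs from $x_j$ by at most $1-1/\lambda+O(t^{-1})$ in norm.

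For $j=1$ we have $\|\widetilde Y\|_2\le\|Y_{-1}\|_2=1$, so $d=0$ and $\gamma=0$. Here $(H_{-1}H_{-1}')^{-1}=O(t^{-2})$. The limit (6.2) for $u=x_{-1}$ is $O(t^{-2})$, and $x_1=0$.

Finally, if $u$ is a row of $H_{-j}$ for any $j$, then $\gamma=0$, and (6.2) is exactly the corresponding row of $H_j$. Properties (i) and (ii) follow by taking first $t$ and then $s$ large enough. □

6.3. *The counterexample.* Lemma 5 predicts 21 rows using, on average over the folds, $20+5/6$ singular vectors. Six copies turn that fraction into a whole dimension.

THEOREM 3. *Suppose that $h,\ell\ge2$, that $\max(h,\ell)\ge6$ and that $k\ge\max(h,\ell)+119$. For every $\eta>0$ there is a matrix $X$, partitioned into $h\times\ell$ folds, with*

$$\mathrm{BCV}(k)+\mathrm{HI}(k)<\eta\,\mathrm{RSS}(k).$$

PROOF. By transposing, we may take $\ell=\max(h,\ell)$. Let $0<\varepsilon<1$. Form the direct sum of six copies of the pair $(Z,V)$ from Lemma 5, shifting the fold labels cyclically from one copy to the next. For each $j\le6$, the new $Z_{-j}$ has exactly $20+5\times21=125$ singular values above $\theta$. The new $V$ has 126 rows.

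Add $k-125$ further direct summands. Each contributes the row $(1,\varepsilon)$ to $V$ and the row $\omega(1,\varepsilon)$ to $Z$, with its two columns in different folds. Since $k-125\ge\ell-6$, we can arrange that each of the folds $7,\dots,\ell$ receives an entry 1. Choose $\omega$ so that $\omega\varepsilon$ exceeds $\theta$ and every singular value of the six copies. These summands are then retained in every holdout, and their rows of $V$ are predicted exactly.

For $j\le6$, truncating $Z_{-j}$ to $k$ terms is the same as truncating it at $\theta$. For $j\ge7$, the six copies have no columns in fold $j$ and contribute no residual. In the notation of Section 5.1, we thus have $\|VL\|_F^2\le36\varepsilon^2$. The matrix $V$ has $k+1$ rows and $\|VV'-I\|_2\le\varepsilon$. For every $j$, some row of $V_{-j}$ has norm at most $\varepsilon$.

Let $X$ have $V$ as its first row fold and $\delta Z$ as its second. Any further row folds consist of zeros. The residuals in row fold 1 are $VL$, whatever the value of $\delta>0$. Those in row fold 2 are $O(\delta)$, because $A_{2j}$ and $B_{2j}$ are proportional to $\delta$ while $C_{2j}$ and $D_{2j}$ do not depend on it. The remaining residuals vanish.

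Each $D_{1j}$ is $O(\delta)$. Every other $D_{ij}$ has rank at most $k$ once we delete one short row of $V_{-j}$ and any rows of $\delta Z_{-j}$. Therefore

$$\mathrm{BCV}(k)+\mathrm{HI}(k)\le(36+h\ell)\varepsilon^2+O(\delta^2).$$

On the other hand, $\mathrm{RSS}(k)\ge\sigma_{k+1}(V)^2\ge1-\varepsilon$. Choose $\varepsilon$ small, and then $\delta$. □

The matrix just constructed has $k+1$ singular values close to 1, and the rest are close to 0. A rank $k$ fit misses a component about as strong as those it keeps. Nevertheless, every retained block is fit, and every held out block is predicted, as accurately as we please. The dimensions of $X$ do not grow as $\eta\downarrow0$, and the folds can be given equal sizes by padding with zeros.

**7. A residual that cannot fall below the training error.** In Sections 3 and 6, the retained singular vectors change with the column fold. One way to prevent that is to truncate the retained rows before deleting any columns. Let $(\widetilde C_{ij}\ \widetilde D_{ij})$ be the $k$-term truncation of $(C_{ij}\ D_{ij})$, using the same truncation for every $j$. Put

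$$\widetilde E_{ij}=A_{ij}-B_{ij}\widetilde D_{ij}^+\widetilde C_{ij}.$$

This prediction makes no use of $A_{ij}$. It is a block form of the "Eigenvector" method reviewed by Bro et al. (2008). If $X$ and $D_{ij}$ have rank $k$, then the truncation does nothing, so self-consistency still holds.

PROPOSITION 2. *For all $h,\ell\ge2$, every $X$, every partition and every $k$, we have $\sum_{i,j}\|\widetilde E_{ij}\|_F^2\ge\mathrm{RSS}(k)$.*

PROOF. Fix $i$ and let $\mathcal V_i$ be the row space of the truncated retained rows. The matrix $B_{ij}\widetilde D_{ij}^+$ minimizes $\|B_{ij}-\Gamma\widetilde D_{ij}\|_F^2$ over $\Gamma$. By Lemma 1, applied to the column folds, $\sum_j\|\widetilde E_{ij}\|_F^2$ is at least the sum of squared distances from the rows in fold $i$ to $\mathcal V_i$. Among subspaces of dimension at most $k$, $\mathcal V_i$ minimizes the corresponding sum for the other rows. Now apply Lemma 1 to the row folds. □

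This variant treats rows and columns asymmetrically, and we make no claim that it selects better ranks.

**8. Discussion.** Table 1 collects the results. Exact self-consistency has a converse for every design. That converse is stable precisely when there are at most five folds in each direction.

TABLE 1. *Whether each inequality holds for all matrices, partitions and ranks, with a finite $K$*

| Folds, with $h\le\ell$ | $\mathrm{RSS}\le K(\mathrm{BCV}+\mathrm{HI})$ | $\mathrm{RSS}\le K\,\mathrm{BCV}$ |
|---|---|---|
| $h=\ell=2$ | Yes | Yes, with $K=2+\sqrt3$ |
| $h=2$, $3\le\ell\le5$ | Yes | Yes |
| $3\le h\le\ell\le5$ | Yes | Not settled |
| $\ell\ge6$ | No | No |

Owen and Perry preferred $(2\times2)$-fold or $(3\times3)$-fold BCV, on the strength of simulations and of expected errors under Gaussian noise. Theorems 1 and 2 supply a reason of a different kind. The bounds hold simultaneously for all $k$, and hence at a rank chosen from the data. For instance, the rank that minimizes the $(2\times2)$-fold BCV error leaves a residual sum of squares at most 3.74 times that minimum. No guarantee of this kind is available for all matrices with $(10\times10)$ folds or with $1\times1$ holdouts.

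The negative results concern worst cases. The matrices in Theorem 3 have rows on very different scales, and their folds are aligned with their structure. They do not show that randomly drawn folds usually mislead. We have not tried to optimize the constant in Theorem 2 or the rank in Theorem 3. The best constant in Theorem 1 and the unsettled entry of Table 1 remain open.
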